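\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\dif{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Majorizing Measures, Codes, and\\ Nearest-Point Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hard half of the majorizing measure theorem, as formulated by Chu and Raginsky, says that the index set of a Gaussian process admits multiscale variable-length codes whose lengths are controlled by the expected supremum. This paper gives a short, self-contained proof from two elementary facts about nearest-point decoding in Gaussian noise. The proof uses no Sudakov minoration, concentration of measure, mutual information, or minimax duality. The same two facts show that a projected random walk generates a majorizing measure.
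\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in T}$ be a centered Gaussian process on a finite set $T$, with canonical metric $d(s,t):=\sqrt{\E[(X_s-X_t)^2]}$ scaled so that ${\rm diam}(T)=1$. Put
\begin{align*}
G:=\E\Big[\max_{t\in T}X_t\Big],\quad
I_\mu(t):=\int_0^1\sqrt{\log\frac{1}{\mu(B(t,\eps))}}\dif\eps,
\end{align*}
where $\mu$ is a probability measure on $T$, balls are closed, and $\log$ is the binary logarithm. By the theorem of Fernique \cite{Fernique} and Talagrand \cite{Tal87}, $G$ and $\inf_\mu\max_t I_\mu(t)$ agree up to absolute constants. The upper bound on $G$ comes from a union bound, and the difficulty lies in the lower bound
\begin{align}\label{eq:mm}
G\gtrsim\inf_\mu\max_{t\in T}I_\mu(t).
\end{align}
Following an idea of Maurer \cite{Maurer}, Chu and Raginsky \cite{CR} restated the theorem in terms of codes. They show \cite[Thm.~6]{CR} that, for every $r$ above an absolute constant, there are nested codes that describe each $t$ to accuracy $r^{-k}$ using $\ell_k(t)$ bits, with
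\begin{align}\label{eq:codes}
G\gtrsim\frac1r\sum_{k\ge1}r^{1-k}\sqrt{\ell_k(t)},\qquad t\in T.
\end{align}

Their proof follows Talagrand \cite{Tal92}. It rests on a growth inequality that combines Sudakov minoration with Gaussian concentration. The same input underlies van Handel's interpolation proof \cite{vH} and the optimization proof of Borst et al.\ \cite{BDOS}, while Liu \cite{Liu} reduces \eqref{eq:mm} to Fernique's theorem for stationary processes. The work closest to this paper is that of Zadik \cite{Zadik}, who needs none of these tools. He starts from an identity expressing $G$ as the integrated error of nearest-point decoding, found independently for convex sets by Pathak and Zhivotovskiy \cite{PZa}. He averages it over a prior, passes to the Bayes risk, and reaches a rate-distortion integral through the I-MMSE formula. A minimax argument of Liu then gives \eqref{eq:mm}. The variant in \cite{PZb} dispenses with I-MMSE but keeps the other steps. Both end with the existence of a measure, which must still be converted into codes to obtain \eqref{eq:codes}.

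In this paper, we keep only the identity and apply it to each point separately. A change of measure bounds the number of well-separated points in a small set that can all be decoded at a given noise level. If we list points by how much noise they tolerate, this bounds the position of each point in the list, and the identity says that the resulting codelengths add up correctly. This proves \eqref{eq:codes} for every $r\ge2$, with an explicit constant (Theorem~\ref{thm:codes}). The same two facts give \eqref{eq:mm} with an explicit $\mu$ and no partitions at all (Theorem~\ref{thm:measure}).

The two facts are known, and greedy splitting with cells encoded by their rank is taken from \cite{Tal92,CR}. Steering a partition by a quantity that is summable at each point is the idea behind \cite{vH}, and the one-scale Sudakov bound is derived from estimation and Fano's inequality in \cite{PZa,Zadik}. To our knowledge, the ordering by noise tolerance and the random walk measure are new. We note, however, that \cite{KC} mentions a proof by Zhivotovskiy of the subgaussian comparison theorem through projection integrals and testing, which we have not seen.

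\section{Preliminaries}

\subsection{Variable-length codes}

We use the definitions of \cite{CR}. A \textit{variable-length code} (VLC) consists of a map $\pi:T\to T$ and a uniquely decodable code $f:\pi(T)\to\{0,1\}^*$. It has \textit{resolution} $\rho$ if $d(t,\pi(t))\le\rho$ for every $t$. Given a sequence $\cC=\{(\pi_k,f_k)\}_{k\ge1}$ of VLC's, write $\ell_k(t)$ for the length of $f_k(\pi_k(t))$. The sequence is \textit{admissible} if
\begin{itemize}
\item[(i)] $\pi_k\circ\pi_k=\pi_k=\pi_k\circ\pi_{k+1}$ for all $k$;
\item[(ii)] $(\pi_k,f_k)$ has resolution $\rho_k$, where $\rho_k\to0$;
\item[(iii)] $\ell_k(t)\le\ell_{k+1}(t)$ for all $k$ and $t$.
\end{itemize}
With $\rho_0:=1$, its cost at $t$ is
\begin{align*}
\sigma_\cC(t):=\sum_{k\ge1}\rho_{k-1}\sqrt{\ell_k(t)}.
\end{align*}
We encode a positive integer $i$ by the Elias word $c(i)$ \cite{Elias}, which consists of $\lfloor\log i\rfloor$ zeros followed by the binary expansion of $i$. These words form a prefix code, and $c(i)$ has length at most $1+2\log i$.

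\subsection{Some facts about nearest-point decoding}

By factoring the covariance matrix, we may assume that $T\subset\Reals^n$, $d(s,t)=|s-t|$, and $X_t=\langle g,t\rangle$ for a standard Gaussian vector $g$. Two points $s,t$ at distance $1$ give
\begin{align}\label{eq:diam}
G\ge\E[\max(X_s,X_t)]=\tfrac12\E|X_s-X_t|=1/\sqrt{2\pi}.
\end{align}
Let $D(y)$ be the point of $T$ nearest to $y\in\Reals^n$, with ties broken by a fixed order. For $t\in T$ and $\lambda>0$, define the decoding error
\begin{align*}
\Delta_t(\lambda):=\sqrt{2\,\E\big[|D(t+g/\lambda)-t|^2\big]}.
\end{align*}
The first fact is the identity of \cite[Prop.~2.3]{Zadik} for a point mass (see also \cite[Thm.~2.2]{PZa}). We include its proof.

\begin{lemma}\label{lem:area}
For each $t\in T$, the function $\Delta_t$ is nonincreasing, and $\int_0^\infty\Delta_t(\lambda)^2\dif\lambda=4G$.
\end{lemma}
\begin{proof}
Fix $g$ and consider the convex, piecewise linear function
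\begin{align*}
F(\lambda):=\max_{s\in T}\Big\{\langle g,s-t\rangle-\frac\lambda2|s-t|^2\Big\},\qquad\lambda\ge0.
\end{align*}
For $\lambda>0$, completing the square shows that $s=D(t+g/\lambda)$ attains the maximum. Thus $-\frac12|D(t+g/\lambda)-t|^2$ is the slope of a supporting line of $F$ at $\lambda$. It is therefore nondecreasing in $\lambda$, and it equals $F'(\lambda)$ outside a finite set. Since $F$ vanishes for large $\lambda$,
\begin{align*}
\frac12\int_0^\infty|D(t+g/\lambda)-t|^2\dif\lambda=F(0)=\max_{s\in T}X_s-X_t.
\end{align*}
Taking expectations gives both claims.
\end{proof}

The second fact says that the decoder has some chance of landing near $t$ even when another point $s$ is sent. It is a standard Gaussian change of measure, of the kind used in channel coding converses and in the proof of the dual Sudakov inequality \cite[Sec.~3.3]{LT}.

\begin{lemma}\label{lem:shift}
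For all $s,t\in T$ and $\lambda>0$,
\begin{align*}
\Pr\big[D(s+g/\lambda)\in B(t,\Delta_t(\lambda))\big]\ge\tfrac14e^{-\lambda^2|s-t|^2}.
\end{align*}
\end{lemma}
\begin{proof}
Let $E:=\{y:D(s+y/\lambda)\in B(t,\Delta_t(\lambda))\}$ and $v:=\lambda(t-s)$, so that $s+(g+v)/\lambda=t+g/\lambda$. By the Markov and Cauchy--Schwarz inequalities,
\begin{align*}
\tfrac12\le\Pr[g+v\in E]&=\E\big[\1_E(g)\,e^{\langle g,v\rangle-|v|^2/2}\big]\\
&\le\sqrt{\Pr[g\in E]\,e^{|v|^2}}.\qedhere
\end{align*}
\end{proof}

\section{The upper bound}

For completeness, we recall the easy half of the theorem. Both the statement and the argument come from \cite{Maurer} and \cite[Thm.~1]{CR}, and neither is used in Section~\ref{sec:lower}.

\begin{proposition}
Let $(Y_t)_{t\in T}$ be a centered process with $\Pr[|Y_s-Y_t|>u\,d(s,t)]\le2e^{-u^2}$ for all $s,t\in T$ and $u>0$. Let $\cC$ be admissible, let $(p_k)_{k\ge1}$ be positive with sum $1$, and put $h_k(t):=\ln(2^{\ell_k(t)+1}/p_k)$. For $t_0\in T$ and $u>0$, with probability at least $1-e^{-u^2}$,
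\begin{align*}
|Y_t-Y_{t_0}|\le(1+u)\sum_{k\ge1}\rho_{k-1}\sqrt{h_k(t)}\quad\text{for all }t\in T.
\end{align*}
\end{proposition}
\begin{proof}
Set $\pi_0\equiv t_0$. For $s\in\pi_k(T)$, the inequality
\begin{align*}
|Y_s-Y_{\pi_{k-1}(s)}|\le\rho_{k-1}\sqrt{h_k(s)+u^2}
\end{align*}
fails with probability at most $p_k2^{-\ell_k(s)}e^{-u^2}$. By the Kraft--McMillan inequality $\sum_{s\in\pi_k(T)}2^{-\ell_k(s)}\le1$, these probabilities sum over $k$ and $s$ to at most $e^{-u^2}$. If no failure occurs, add the inequalities along the chain $s=\pi_k(t)$, which ends at $t$, and use $h_k\ge\ln4>1$.
\end{proof}

Take $Y=X/\sqrt2$ and $p_k=2^{-k}$, and integrate over $u$. Since $\sqrt{h_k}\le\sqrt{\ell_k}+\sqrt{k+1}$ and $\sigma_\cC\ge1$, we get $G\lesssim\max_t\sigma_\cC(t)$ whenever $\rho_k\le2^{-k}$.

\section{The lower bound for Gaussian processes}
\label{sec:lower}

For $j\ge1$, define the signal strength needed to decode $t$ at scale $j$:
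\begin{align*}
\lambda_j(t):=\inf\{\lambda>0:\Delta_t(\lambda)\le2^{-j-2}\}.
\end{align*}
If $0<\lambda<\lambda_j(t)$, then $4^{-j}<16\Delta_t(\lambda)^2$. Summing a geometric series and applying Lemma~\ref{lem:area}, we obtain
\begin{align}
\sum_{j\ge1}4^{-j}\lambda_j(t)&=\int_0^\infty\sum_{j\ge1}4^{-j}\1\{\lambda<\lambda_j(t)\}\dif\lambda\nonumber\\
&\le\frac43\int_0^\infty16\Delta_t(\lambda)^2\dif\lambda=\frac{256}{3}\,G.\label{eq:budget}
\end{align}

Next we build nested partitions $\cA_j$ of $T$, starting from $\cA_0:=\{T\}$. To obtain $\cA_j$, split each cell of $\cA_{j-1}$ as follows. At step $i=1,2,\dots$, choose among its remaining points a point $t_i$ with the smallest value of $\lambda_j$. Remove the remaining points that lie in $B(t_i,2^{-j-1})$, and call them the $i$th child of the cell. Stop when no points remain.

Let $i_j(t)$ be the number of the child that contains $t$. The cells of $\cA_j$ have diameter at most $2^{-j}$, and two points share such a cell exactly when their labels $i_1,\dots,i_j$ agree.

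\begin{theorem}\label{thm:codes}
For every $r\ge2$, there is an admissible sequence $\cC$ of VLC's with $\rho_k=r^{-k}$ such that
\begin{align*}
\sigma_\cC(t)\le1200\,r\,G\qquad\text{for all }t\in T.
\end{align*}
\end{theorem}
\begin{proof}
Fix $t$ and $j$, and let $i=i_j(t)$. Let $t_1,\dots,t_i$ be the first $i$ points chosen in the cell of $\cA_{j-1}$ that contains $t$. They lie within $2^{1-j}$ of $t$. They are more than $2^{-j-1}$ apart, so the balls $B(t_m,2^{-j-2})$ are disjoint. Since $t$ was still available when $t_m$ was chosen, $\lambda_j(t_m)\le\lambda_j(t)$. Hence, for any $\lambda>\lambda_j(t)$, we have $\Delta_{t_m}(\lambda)\le2^{-j-2}$ for all $m\le i$, and Lemma~\ref{lem:shift} gives
\begin{align*}
1\ge\sum_{m=1}^{i}\Pr\big[D(t+g/\lambda)\in B(t_m,2^{-j-2})\big]\ge\frac i4\,e^{-4^{1-j}\lambda^2}.
\end{align*}
Letting $\lambda\downarrow\lambda_j(t)$, we find that the length $b_j(t)$ of the word $c(i_j(t))$ satisfies
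\begin{align*}
b_j(t)\le1+2\log i_j(t)\le5+(8\log e)\,4^{-j}\lambda_j(t)^2.
\end{align*}
Since $\sqrt{8\log e}<3.4$, it follows from \eqref{eq:budget} and \eqref{eq:diam} that
\begin{align}\label{eq:key}
\sum_{j\ge1}2^{-j}\sqrt{b_j(t)}\le\sqrt5+3.4\cdot\frac{256}{3}\,G\le300\,G.
\end{align}

It remains to write down the codes. Put $n_k:=\lceil k\log r\rceil$. Let $\pi_k$ send each cell of $\cA_{n_k}$ to one of its own points, and set
\begin{align*}
f_k(\pi_k(t)):=c(i_1(t))\,c(i_2(t))\cdots c(i_{n_k}(t)).
\end{align*}
This is a prefix code, because $c$ is one and the $n_k$ labels identify the cell. Conditions (i)--(iii) hold because the partitions are nested, $2^{-n_k}\le r^{-k}$, and each word extends the preceding one. Finally, $n_k\ge j$ implies $r^{-k}<2^{1-j}$, so the sum of $r^{1-k}$ over all such $k$ is at most $4r2^{-j}$. Therefore
\begin{align*}
\sigma_\cC(t)\le\sum_{k\ge1}r^{1-k}\sum_{j\le n_k}\sqrt{b_j(t)}\le4r\sum_{j\ge1}2^{-j}\sqrt{b_j(t)},
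\end{align*}
and \eqref{eq:key} finishes the proof.
\end{proof}

As in \cite{CR}, we have taken $T$ finite. The usual compactness argument extends Theorem~\ref{thm:codes} to compact $T$, with $G$ defined as the supremum of the expected maxima over finite subsets. Construct the labels on each finite subset of diameter $1$, and set them to $1$ elsewhere. Each $i_j$ is at most the $2^{-j-1}$-packing number $N_j$ of $T$. As the subsets increase, the labelings thus have a cluster point in the compact space $\prod_j\{1,\dots,N_j\}^T$. The partial sums of \eqref{eq:key} involve finitely many labels, as does the statement that two given points with the same first $j$ labels are within $2^{-j}$. Both pass to the cluster point, and the codes are then defined as before.

\subsection{An explicit majorizing measure}

We return to finite $T$ and derive \eqref{eq:mm} directly from the two lemmas. Let $g_1,g_2,\dots$ be independent copies of $g$. Starting from any fixed $Z_0\in T$, repeatedly add noise and decode:
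\begin{align*}
Z_k:=D(Z_{k-1}+2^{-k}g_k),\qquad\mu:=\sum_{k\ge1}2^{-k}\,{\rm Law}(Z_k).
\end{align*}

\begin{theorem}\label{thm:measure}
This measure satisfies $I_\mu(t)\le48\,G$ for all $t\in T$.
\end{theorem}
\begin{proof}
Fix $t$, and put $a_0:=1$ and $a_j:=\Delta_t(2^j)$ for $j\ge1$. Since $\Delta_t\ge a_j$ on $[2^{j-1},2^j]$ for $j\ge1$, Lemma~\ref{lem:area} gives
\begin{align}\label{eq:dyadic}
\sum_{j\ge0}2^ja_j^2\le1+8G.
\end{align}
Conditioning on $Z_j$ and applying Lemma~\ref{lem:shift}, we get
\begin{align*}
\Pr[Z_{j+1}\in B(t,a_{j+1})]\ge\tfrac14e^{-4^{j+1}a_j^2}\,\Pr[Z_j\in B(t,a_j)].
\end{align*}
Now $Z_0\in B(t,a_0)$ and $\mu\ge2^{-k}{\rm Law}(Z_k)$, so for $k\ge1$
\begin{align*}
\log\frac1{\mu(B(t,a_k))}\le\sum_{j=0}^{k-1}\big(3+6\cdot4^ja_j^2\big).
\end{align*}
Given $0<\eps<1$, use this with the first $k$ for which $a_k\le\eps$. Such a $k$ exists by \eqref{eq:dyadic}, and $a_j>\eps$ for all $j<k$. Hence
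\begin{align*}
\sqrt{\log\frac1{\mu(B(t,\eps))}}\le\sum_{j\ge0}\big(2+3\cdot2^ja_j\big)\1\{\eps<a_j\}.
\end{align*}
Integrate over $\eps$ and use $2a_j\le2^{-j}+2^ja_j^2$. By \eqref{eq:dyadic} and \eqref{eq:diam},
\begin{align*}
I_\mu(t)&\le2+4\sum_{j\ge0}2^ja_j^2\le6+32G\le48G.\qedhere
\end{align*}
\end{proof}

\end{document}
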